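# QUANTUM SIMULATED ANNEALING IS UNIVERSAL UNDER WEAK LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum simulated annealing takes as input a lower bound $\delta$ on the spectral gaps of its Markov chains. When this bound is valid, its speedup is at most quadratic. For smooth nonconvex objectives under weak localization, every valid $\delta$ can be exponentially small, so a polynomial-time run must use a value that is too large. We prove that in this regime the algorithm is universal for quantum computation. Every quantum circuit can be compiled into one smooth objective on a Euclidean ball, such that annealing from the uniform state along a linear inverse-temperature schedule reproduces the circuit's output distribution in polynomial time. Consequently, there are smooth objectives on which the annealer finds a $1/2$-global minimizer with polynomially many queries, while every classical algorithm needs $2^{d^{\Omega(1)}}$ queries in dimension $d$. There are also explicit objectives on which it factors integers. The computation is stored in metastable valleys, and the gates arise from moving the walls between them.

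## 1 INTRODUCTION

Simulated annealing minimizes $f$ by following the Gibbs laws $\pi_\theta\propto e^{-\theta f}$ as the inverse temperature $\theta$ increases. Quantum simulated annealing (QSA) follows the coherent states $\sqrt{\pi_\theta}$, using the quantum walks of the same Markov chains (Szegedy, 2004; Somma et al., 2008; Wocjan and Abeyesinghe, 2008). Its cost scales as $\delta^{-1/2}$, where $\delta$ bounds the spectral gaps from below. It has therefore been understood as a quadratic acceleration of a classical method.

Our starting point is the fully discrete version of QSA due to Anonymous (2027), called Q-MALA. It applies to smooth objectives under *weak localization*, meaning that a known ball contains a near-optimal point. That paper stresses that $\delta$ must be supplied in advance, because it sets the resolution of phase detection. It provides a computable but exponentially small value, and it exhibits objectives whose true gap is exponentially small.

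**The gap certificate.** If $\delta$ is valid, the classical chain at the final inverse temperature $\beta$ mixes from the uniform law in $O((1+\beta\operatorname{osc}f)/\delta)$ steps. The speedup is then at most quadratic. On a landscape with deep valleys, however, a polynomial budget forces an invalid $\delta$. One might expect QSA then to freeze into metastable valleys much as classical annealing does. We show that it can instead carry out an arbitrary quantum computation.

**From metastable valleys to quantum gates.** Thin high walls along $n$ coordinate hyperplanes create $2^n$ valleys. Coarse phase detection treats every superposition of their Gibbs states as stationary, so the valleys store $n$ qubits.

A wall can be displaced in two ways. If it *slides* at full height, each valley keeps its amplitude. If it is *switched*, by lowering it while raising another wall nearby, the annealer keeps the coefficient of the joint Gibbs state of the two adjacent valleys. A switch followed by a slide back restores the landscape but rotates the qubit. The angle is the Gibbs mass between the two wall positions, which can depend on the other qubits.

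The objective itself cannot vary in time, so the localization ball supplies a clock. The entropy of the ball competes with a convex term in $f$ and pins one coordinate at a temperature-dependent value. We write the program along that coordinate.

**Contributions.** We prove three results.

1. *Universality.* Q-MALA with its explicit schedule and an inverse-polynomial $\delta$ simulates any quantum circuit with polynomial overhead (Theorem 9). The run parameters depend only on the size of the circuit.
2. *A superpolynomial speedup over all classical algorithms.* On a family of smooth, weakly localized objectives, Q-MALA needs $\mathrm{poly}(d)$ queries and every classical algorithm needs $2^{d^{\Omega(1)}}$ (Corollary 10). To our knowledge, no superquadratic speedup had been proved for QSA.
3. *Hardness without oracles.* On efficiently computable objectives, Q-MALA factors integers, and predicting its output is BQP-hard (Corollary 11).

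**Roadmap.** Section 3 specifies the algorithm, and Section 4 constructs the objective. Section 5 describes the low-lying spectrum of the chain. Section 6 follows the state along the schedule, and Section 7 gives the main theorem and its consequences. All proofs are in Appendices A–D.

## 2 RELATED WORK

**Quantum simulated annealing.** The guarantees of Somma et al. (2008), Wocjan and Abeyesinghe (2008), Harrow and Wei (2020), and Anonymous (2027) require a valid gap bound. Chakrabarti et al. (2023) allow small eigenvalues when the relevant states have little weight on them. Our Lemma 3 is in that spirit, although our states lie almost entirely in the low band. Olivucci et al. (2026) prove a nearly quadratic query separation for continuous Gibbs sampling. Lemieux et al. (2020) study heuristic uses of quantum walks and numerically observe polynomial speedups, some better than quadratic. Incudini and Mazzola (2026) report larger polynomial gains using quantum proposal moves.

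**Other annealing models.** The Hamiltonians underlying QSA are stoquastic and frustration-free, and gapped paths of this type are classically simulable (Bravyi and Terhal, 2009). Superpolynomial oracle separations are known for diabatic annealing (Somma et al., 2012) and for general stoquastic adiabatic paths (Gilyén et al., 2021). The closest optimization results are those of Leng et al. (2025) and Zheng (2026). Both give $\exp(n^{\Omega(1)})$ oracle separations for transverse-field adiabatic optimization, and the former also treats Schrödinger dynamics with an auxiliary time-dependent potential. Our separation has the same form. It holds for a quantized Metropolis chain controlled only by temperature, and it comes from universality, which also gives hardness without an oracle.

**Ideas used here.** Computing by parallel transport in a nearly degenerate subspace is holonomic quantum computation (Zanardi and Rasetti, 1999). Our wall cycle resembles a classical stochastic pump (Sinitsyn and Nemenman, 2007). Leng et al. (2025) also use a clock to linearize a schedule, encode bit strings in orthants, and extend Boolean functions by cutoffs. Our treatment of the phase register is related to quasi-adiabatic continuation (Hastings and Wen, 2005).

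## 3 PROBLEM FORMULATION AND ASSUMPTIONS

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth, $f^\star=\inf f$, and $\Omega=B(0,R)$. A point $z$ is an $\varepsilon$-global minimizer if $f(z)\le f^\star+\varepsilon$. Weak localization is *exact* if $f^\star$ is attained in $\Omega$.

### 3.1 The discrete chain and its walk

We use the chain of Anonymous (2027). Let $\Omega_h$ be the set of $z\in h\mathbb Z^d$ whose cell $z+[0,h)^d$ lies in $\Omega$, and let $\pi^h_\theta\propto e^{-\theta f}$ on $\Omega_h$. A proposal adds two terms to $z$. The first is the drift $-\tfrac12\theta\sigma^2\nabla f(z)$, rounded to the grid. The second is a discrete Gaussian of scale $\sigma$, truncated at sup-norm $\rho$. Let $P_\theta$ be the lazy Metropolis–Hastings chain with this proposal, and put

$$D_\theta=\operatorname{diag}(\pi^h_\theta)^{1/2}P_\theta\operatorname{diag}(\pi^h_\theta)^{-1/2},\qquad \mathcal L_\theta=I-D_\theta .$$

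Both have spectrum in $[0,1]$. The *energy* of $v=u\sqrt{\pi^h_\theta}$ is

$$\langle v,\mathcal L_\theta v\rangle=\mathcal E(u):=\tfrac12\sum_{z,y}\pi^h_\theta(z)P_\theta(z,y)(u(z)-u(y))^2 .$$

The walk acts on two registers, each spanned by the grid points and a blank symbol $\perp$. We identify $v$ with $v\otimes|\!\perp\rangle$. Let $\mathcal A$ be the space of these vectors and $R_{\mathcal A}$ the reflection about it. Put $|p_z\rangle=\sum_y\sqrt{P_\theta(z,y)}\,|y\rangle$. As update unitary $U_\theta$ we take, controlled on $z$, the Householder reflection exchanging $|\!\perp\rangle$ and $|p_z\rangle$. It costs $O(1)$ controlled preparations of $|p_z\rangle$. The walk is

$$W_\theta=(X_\theta R_{\mathcal A})^2,\qquad X_\theta=U_\theta\,\mathrm{SWAP}\,U_\theta .$$

An eigenvector of $\mathcal L_\theta$ with eigenvalue $\ell$ is a combination of eigenvectors of $W_\theta$ with phases $\pm2\arccos(1-\ell)$. These phases have magnitude in $[2\sqrt\ell,\pi\sqrt\ell]$. On the orthogonal complement of all these eigenvectors, $W_\theta$ is the identity (Wocjan and Abeyesinghe, 2008, Theorem 1).

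### 3.2 The annealer

We use the circuit of Wocjan and Abeyesinghe (2008), with one phase register for the whole run. Let $Q$ be the least power of two that is at least $2\pi/\sqrt\delta$. Phase detection performs $\nu$ phase estimations of $W_\theta$, each with $Q$ outcomes, and accepts if all outcomes are zero. For even $\nu$, its accepting projector is $\mathsf P_\theta=\mathsf J_\theta\mathsf J_\theta^\dagger$, where $\mathsf J_\theta$ is the isometry

$$\mathsf J_\theta v=Q^{-\nu/2}\sum_{q\in\{0,\dots,Q-1\}^\nu}W_\theta^{k(q)}v\otimes \mathrm{Had}|q\rangle,\qquad k(q)=\frac{\nu(Q-1)}2-\sum_jq_j. \tag{1}$$

Here Had is the Hadamard transform. The constant shift in $k$ does not change $\mathsf P_\theta$, and it makes $k$ symmetric when $q$ is uniform. We have

$$|\mathbb E\,e^{ik\varphi}|=\left|\frac{\sin(Q\varphi/2)}{Q\sin(\varphi/2)}\right|^\nu\le2^{-\nu}\qquad\text{if }\operatorname{dist}(\varphi,2\pi\mathbb Z)\ge\sqrt\delta. \tag{2}$$

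Let $\Pi_\theta=\mathbf 1[\mathcal L_\theta<\delta]$. Since $\mathsf J_\theta^\dagger(v\otimes|0\rangle)=\mathbb E\,W_\theta^{-k}v$,

$$\|\mathsf P_\theta(v\otimes|0\rangle)\|\le\|\Pi_\theta v\|+2^{-\nu}\|v\|\qquad(v\in\mathcal A). \tag{3}$$

At $\theta=0$ no chain is run: $\Pi_0$ projects onto $\sqrt{\pi_0^h}$, and $\mathsf P_0$ onto $\sqrt{\pi^h_0}\otimes|0\rangle$.

The schedule is $\theta=0,\tau,\dots,\beta$, with $\tau=\beta/M$. Put $\omega=e^{i\pi/3}$ and $\mathsf R_\theta=I+(\omega-1)\mathsf P_\theta$. The step from $\theta$ to $\theta+\tau$ applies $\mathsf T_\kappa$, defined by

$$\mathsf T_0=I,\qquad \mathsf T_{j+1}=\mathsf T_j\mathsf R_\theta\mathsf T_j^\dagger\mathsf R_{\theta+\tau}\mathsf T_j. \tag{4}$$

Q-MALA starts from $\sqrt{\pi^h_0}\otimes|0\rangle$, performs all $M$ steps, and measures the position. It uses $O(3^\kappa\nu M/\sqrt\delta)$ walk steps, each costing $O(1)$ queries to $f$ and $\nabla f$.

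### 3.3 Circuits and parameters

We identify the bits $0,1$ with the signs $+,-$. A *rotation gate* on $n\ge2$ qubits has a target $i$ and an angle function $\alpha:\{\pm\}^{n-1}\to[2\pi,4\pi]$. When the other qubits are in state $r$, it applies

$$\mathrm{Rot}(\alpha(r))=\begin{pmatrix}\cos\alpha(r)&-\sin\alpha(r)\\ \sin\alpha(r)&\cos\alpha(r)\end{pmatrix}$$

to the target. Angles matter only modulo $2\pi$.

These gates are universal. Rotating a spare qubit by $\pi p(b)$ gives any phase flip $(-1)^{p(b)}$. The Hadamard gate is $\mathrm{Rot}(\pi/4)Z$, and NOT is $\mathrm{Rot}(\pi/2)Z$. So two rotation gates implement a Hadamard, a Toffoli, or the XOR of any Boolean function into a qubit. Hadamard and Toffoli gates suffice for quantum computation (Shi, 2003). We may start from $|+\rangle^{\otimes n}$, because $\mathrm{Rot}(-\pi/4)|+\rangle=|0\rangle$.

Fix a circuit $\mathcal C$ of $T$ rotation gates, a predicate $\mathrm{acc}:\{\pm\}^n\to\{0,1\}$ that is not identically zero, and a sufficiently large even integer $S\ge\max\{n,T\}$. Set

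$$a=S^{-4},\quad w=S^{-14},\quad d=S^{30},\quad R=\sqrt d,\quad B=S^2,\quad H=9\ln d. \tag{5}$$

Walls will have width about $w$ and full height $B$. A switch will displace a wall by $a$, with the two heights crossing at $H$.

**Assumption 1** (Run parameters). *The numbers $M$ and $1/\sigma$ are polynomial in $S$, gradients are rounded to $S^2$ bits, and*

$$d\le\beta\le d^2,\quad M\ge d^{20},\quad\sigma\le d^{-5},\quad h=2^{-S^2},\quad\rho=\Theta(S\sigma),\quad\nu=S^2,\quad3\le3^\kappa\le S,$$

$$\delta=\lambda/\sqrt a,\qquad\text{where }\lambda:=\sigma^2/(we^H).$$

Apart from $\delta$, these choices agree with the explicit route of Anonymous (2027). In that paper's notation, take $\varepsilon=1/2$, $p_f=1/10$, the gradient bound $G_R=d^{20}$, $\xi_{\rm impl}=2^{-S^2}$, and $\eta_\theta=\theta\sigma^2/2$ with $\sigma=1/(\beta G_R)$.

We call a quantity *negligible* if it is $e^{-\Omega(S^2)}$. This property survives square roots and multiplication by $2^{O(n)}\mathrm{poly}(S)$. Throughout, $\theta$ and $\theta'$ are adjacent schedule points, **in either order**, and a prime means evaluation at $\theta'$. Note that $\tau\le d^{-18}$.

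## 4 ENCODING A CIRCUIT IN A SMOOTH OBJECTIVE

Write $z=(z_0,x_1,\dots,x_n,\dots)$. The objective ignores the remaining coordinates. Put $s=z_0/R$ and $g(s)=\frac12(s-\frac12)^2$. Let $\bar s(\theta)\in[0,\frac12)$ be the increasing function defined by

$$\theta\,(\tfrac12-\bar s)=\bar s/(1-\bar s^2). \tag{6}$$

Set $s_0=\bar s(1)$, and call $t=(s-s_0)/w$ the *clock*. The objective is

$$f(z)=(d-1)g(s)+Y(t,x)+V(t,x),\qquad Y=\sum_{j=1}^nY_j(t,x_j), \tag{7}$$

with walls $Y_j$ and a bias $V$ defined next.

**Profiles.** Fix a nondecreasing, piecewise polynomial $C^2$ function $\chi$ that is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. Define

$$\Phi(u)=1-\chi(|u|),\qquad A(u)=H\chi(2u)+(B-H)\chi(2u-1).$$

Thus $A=0$ for $u\le\frac18$, $A=H$ on $[\frac38,\frac58]$, and $A=B$ for $u\ge\frac78$. For a function $F$ of the signs of the coordinates in a set $I$, put

$$\langle F\rangle(x)=F(\operatorname{sgn}x_I)\prod_{j\in I}\chi(4|x_j|/w).$$

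**Cycles.** Let $p_0=(2\pi(1-s_0^2))^{-1/2}$ and $N_0=\lceil4\pi/(ap_0)\rceil$. Each gate, in circuit order, receives $N_0$ consecutive cycles. There are $N=TN_0=O(S^5)$ cycles in total. Each occupies three units of $t$, and together they fill $[0,3N]$.

Unless stated otherwise, a wall is *at rest*, meaning $Y_j=B\Phi(x_j/w)$. In a cycle of the gate $(i,\alpha)$, with local time $\hat t\in[0,3]$, the target wall is

$$Y_i=\begin{cases}B\,\Phi(x_i/w),&\hat t\in[0,1]\quad(\text{load}),\\ A(2-\hat t)\,\Phi(x_i/w)+A(\hat t-1)\,\Phi((x_i-a)/w),&\hat t\in[1,2]\quad(\text{switch}),\\ B\,\Phi\big((x_i-a+a\chi(\hat t-2))/w\big),&\hat t\in[2,3]\quad(\text{slide}).\end{cases}$$

In the same cycle, the bias is

$$V=\big(\chi(\hat t)-\chi(\hat t-2)\big)\,\Phi\Big(\frac{x_i}{4a}\Big)\langle\Lambda\rangle(x),\qquad\Lambda(r)=\ln\frac{N_0ap_0}{\alpha(r)}\in[0,1]. \tag{8}$$

For $t\le0$ put $V=0$. For $t\ge3N$ put $V=-\chi(t-3N)\langle\mathrm{acc}\rangle(x)$.

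**Lemma 1** (The objective). *The function $f$ is $C^2$ and $d^2$-smooth on $\mathbb R^d$. On $\Omega$ it is $d$-Lipschitz with oscillation at most $2d$. Its infimum is $-1$ and is attained in $\Omega$. Every $1/2$-global minimizer satisfies $\mathrm{acc}(\operatorname{sgn}x)=1$. Evaluating $f$ and $\nabla f$ at a point needs at most one value of one angle function or of* acc.

**Epochs.** Under the Gibbs law, $s$ concentrates at $\bar s(\theta)$. Cut the schedule at the points nearest to the solutions of $\bar s(\theta)=s_0+jw$, for $j=0,\dots,3N+1$. We call the resulting intervals *epochs*. Each has a *slab* in $\Omega$:

- The initial epoch has the slab $\{s\ge-\frac34,\ t\le\frac18\}$.
- Epoch $j\in\{0,\dots,3N\}$ has the slab $\{j-\frac18\le t\le j+\frac98\}$.
- The final epoch has the slab $\{t\ge3N+\frac78,\ s\le\frac34\}$.

Each intermediate epoch has length $\Theta(w)$, and $\theta=1+O(S^{-9})$ throughout it. The first $3N$ intermediate epochs inherit the names load, switch and slide.

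**Chambers.** In a non-switch epoch, the wall centers cut the slab into $2^n$ *chambers* $K_b$, where $b\in\{\pm\}^n$ records the side of each wall. In the final epoch we shrink $K_b$ to $\{b_jx_j>w/5\ \forall j\}$, so that $V$ is constant on it.

In a switch epoch with target $i$, the signs $r$ of the other $n-1$ coordinates cut the slab into *blocks* $\mathcal B_r$. The hyperplanes $x_i=0$ and $x_i=a$ cut each block into two outer chambers and one *middle* chamber.

We identify a region with the set of grid points whose cells it contains. Let $\psi_K(\theta)$ be the normalized restriction of $\sqrt{\pi^h_\theta}$ to $K$, and write $\psi_b=\psi_{K_b}$. The *exceptional set* $\mathcal N_\theta$ consists of the grid points with $|s-\bar s(\theta)|\ge w/20$ and, when $\theta\ge\frac12$, those with $Y\ge B$.

**Lemma 2** (Metastability). *In every epoch, the mass of $\mathcal N_\theta$ is negligible relative to that of each chamber. Let $\theta\ge\frac12$, and let $K$ be a block or a chamber of a non-switch epoch. Then every move entering or leaving $K$ has both ends in $\mathcal N_\theta$, and $\psi_K$ has negligible energy.*

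In particular, the true spectral gap is $e^{-\Omega(S^2)}$ once $\theta\ge\frac12$.

## 5 THE LOW-LYING SPECTRUM OF THE DISCRETE CHAIN

As the temperature changes, the chamber states move almost orthogonally to the range of $\Pi_\theta$.

**Lemma 3** (Motion of chamber states). *If $\theta,\theta'$ lie in one epoch and $\sum_K|c_K|^2\le1$, where $K$ ranges over its chambers, then*

$$\Big\|\Pi_\theta\sum_Kc_K(\psi_K'-\psi_K)\Big\|=O(S^8d^{-3}\tau).$$

During a switch, the middle chamber is always well connected to at least one side, while the two sides remain poorly connected to each other.

**Lemma 4** (Two bands). *In a switch epoch, $\mathcal L_\theta$ has $2^n$ eigenvalues of size $O(\lambda)$. All its other eigenvalues are $\Omega(\lambda/a)$.*

The value $\delta=\lambda/\sqrt a$ lies between these bands. The lower band has two modes in each block.

**Lemma 5** (A moving frame). *In a switch epoch with target $i$, let $e_{r0}=\psi_{\mathcal B_r}$. There are real unit vectors $e_{r1}$ such that the following hold up to negligible errors.*

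1. *The vectors $e_{r0},e_{r1}$ are eigenvectors of $\mathcal L_\theta$ supported in $\mathcal B_r\setminus\mathcal N_\theta$. Over all $r$, they form an orthonormal basis of $\operatorname{ran}\Pi_\theta$. Moreover, $\|e_{r1}-\operatorname{sgn}(x_i)e_{r0}\|=O(\sqrt a)$.*
2. *$\|e'_{rj}-e_{rj}\|=O(d^7\tau)$ for $j=0,1$.*
3. *$\|\Pi_\theta(e'_{r0}-e_{r0})\|=O(S^6\tau)$.*

## 6 TRANSPORT ALONG THE INVERSE-TEMPERATURE PATH

The annealer follows any path of accepted states whose increments are rejected by the detectors.

**Lemma 6** (One step). *Suppose $\mathsf P_\theta\Psi=\Psi$ and $\mathsf P_{\theta+\tau}\Psi'=\Psi'$. If both projectors map $\Psi'-\Psi$ to vectors of norm at most $\eta$, then $\|\mathsf T_\kappa\Psi-\omega^{2\kappa}\Psi'\|\le3^\kappa\eta$.*

The global phase $\omega^{2\kappa}$ is the same for all states, and we omit it. In a non-switch epoch, we say that $\sum_bc_b\psi_b(\theta)\otimes|0\rangle$ *encodes* the unit vector $c$.

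**Proposition 7** (Storage). *A non-switch epoch of length $\ell$ preserves the encoded vector, with error $O(S^9d^{-3}\ell)$. For the initial epoch, this is asserted only for $c=|+\rangle^{\otimes n}$.*

**Proposition 8** (Rotation). *Consider a switch epoch of the gate $(i,\alpha)$. It maps the encoding of $c$ at the end of the load epoch to the encoding of $Gc$ at the start of the slide epoch, with error $O(S^{-7})$. Here $G$ applies $\mathrm{Rot}(\alpha(r)/N_0)$ to qubit $i$ when the other qubits are in state $r$.*

## 7 FROM UNIVERSAL ANNEALING TO GLOBAL OPTIMIZATION

**Theorem 9** (Universality of quantum simulated annealing). *Let $f$ be the objective (7) for $\mathcal C$ and* acc*, and run Q-MALA under Assumption 1. It uses $\mathrm{poly}(S)$ walk steps and queries. Up to a global phase, its final state is within $O(S^{-2})$ of*

$$\sum_b\langle b|\,\mathcal C\,|+\rangle^{\otimes n}\;\psi_b(\beta)\otimes|0\rangle .$$

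*In particular:*

1. *The law of the output signs $\operatorname{sgn}x$ is within total variation distance $O(S^{-2})$ of the output law of $\mathcal C$.*
2. *If the output of $\mathcal C$ satisfies* acc *with probability $p$, then Q-MALA returns a $1/2$-global minimizer of $f$ with probability at least $p-O(S^{-2})$.*

**Corollary 10** (Query separation). *For every $k$, there is a family of $L$-smooth objectives with exact weak localization and $d,L,R\le\mathrm{poly}(k)$, with the following properties. Q-MALA finds a $1/2$-global minimizer with probability at least $2/3$ using $\mathrm{poly}(k)$ queries. Every classical randomized algorithm with this guarantee needs $2^{\Omega(k)}$ queries to $f$ and $\nabla f$.*

**Corollary 11** (Explicit objectives). *Every composite integer can be compiled in polynomial time into a polynomial-time computable smooth objective whose $1/2$-global minimizers all reveal a nontrivial factor. Q-MALA finds one in polynomial time with probability at least $2/3$. Moreover, for polynomial-time computable objectives, it is promise-BQP-hard to decide whether the output of Q-MALA has $x_1>0$ with probability at least $2/3$ or at most $1/3$.*

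**Other detectors.** Theorem 9 also holds for any *two-sided* detector, meaning one that accepts eigenvalues of $\mathcal L_\theta$ below $\delta/4$ and rejects those at least $\delta$, with negligible operator-norm error. In that case the choice of update unitary and the reuse of the phase register are immaterial. The theorem also holds if each step (4) is replaced by a measurement of $\mathsf P_{\theta+\tau}$. Appendix D proves both claims.

**Scope.** The objectives are engineered, and the polynomial exponents are large and unoptimized. We make no claim about typical landscapes. We also do not analyze adaptive schedules or the randomized-evolution variant of Somma et al. (2008).

## A PROOFS FOR THE OBJECTIVE AND ITS DISCRETIZATION

*Proof of Lemma 1.* Within $1/8$ of each integer value of $t$, the adjacent formulas for $Y$ and $V$ agree and do not depend on $t$. Each $\langle F\rangle$ vanishes near the hyperplanes where its signs change. Hence $f$ is $C^2$.

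Each differentiation of $Y+V$ in a coordinate of $z$ costs a factor $O(1/w)$. Its gradient is therefore $O(nB/w)$ and its Hessian is $O(n^2B/w^2)$. The first term of (7) has second derivative at most $1$ in $z_0$. On $\Omega$ it has gradient at most $2\sqrt d$ and value at most $9d/8$. Also $0\le Y\le nB$ and $|V|\le1$. These facts give the stated bounds.

We have $f\ge-1$, with equality when $s=\frac12$, $\mathrm{acc}(\operatorname{sgn}x)=1$, and all $|x_j|=1$. Such points exist in $\Omega$. Finally, $f<0$ forces $V<0$, which forces acceptance. The evaluation claim is immediate from the definitions. ∎

### A.1 Four basic estimates

Let $\mu_\theta\propto e^{-\theta(d-1)g(s)}\mathbf 1_\Omega$. This measure is log-concave, and the continuous Gibbs law is $\pi_\theta\propto e^{-\theta(Y+V)}\mu_\theta$.

**(F1) The clock.** Under $\mu_\theta$, the variable $s$ has density proportional to

$$\exp\big(-(d-1)[\theta g(s)-\tfrac12\ln(1-s^2)]\big).$$

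Its mode is $\bar s(\theta)$, and it is $(d-1)(1+\theta)$-strongly log-concave. Since $dw^2=S^2$,

$$\mu_\theta(|s-\bar s(\theta)|\ge w/30)\le e^{-\Omega((1+\theta)S^2)} .$$

**(F2) Fibers.** A *fiber* is a section of $\Omega$ at fixed $s$. On it, $\mu_\theta$ is uniform on a $(d-1)$-dimensional ball of radius $\sqrt{d(1-s^2)}$. This law is invariant under sign changes. For $|s|\le\frac78$, its one- and two-dimensional marginal densities are $O(1)$, and the density of $x_i$ on $[-3a,3a]$ is $(2\pi(1-s^2))^{-1/2}(1+O(a^2))$.

**(F3) The grid.** The function $\theta f$ is $d^3$-Lipschitz on $\Omega$, so it varies negligibly within a cell. Suppose a convex set $G\subseteq\Omega$ contains a ball of radius $1/\mathrm{poly}(S)$. Shrinking $G$ toward the center of that ball by a negligible fraction places it inside the union of the cells contained in $G$. Hence $\pi^h_\theta(G)$ and $\pi_\theta(G)$ agree up to negligible relative error.

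**(F4) The kernel.** The drift has length at most $d^3\sigma^2$. So every move has sup-norm at most $2\rho$ and length at most $d\sigma$. Call two distinct grid points *near* if their sup-distance is at most $\rho/2$. From any point, moves that are not near have negligible total probability.

For a near pair, the proposals in both directions are supported. The drift and the Metropolis filter change the logarithm of the transition probability by $O(d^4\sigma)=o(1)$. Changing $\theta$ by $\tau$ changes the drift by $O(d\sigma^2\tau)$, and this logarithm by $O(d^2\sigma\tau)$. Writing $\gamma_\sigma$ for the density of $N(0,\sigma^2I)$, we obtain, for near pairs and $\theta,\theta'>0$,

$$P_\theta(z,y)\asymp h^d\gamma_\sigma(z-y),\qquad P_{\theta'}(z,y)=(1+O(d^2\sigma\tau))P_\theta(z,y). \tag{9}$$

Holding probabilities are at least $\frac12$. Therefore $\|p_z'-p_z\|$, and hence $\|W'-W\|$, is $O(d^2\sigma\tau)$. Since $\sigma/\sqrt\delta=S^{-8}d^{9/2}$ and $|k(q)|\le\nu Q$,

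$$\|W'-W\|/\sqrt\delta\le d^7\tau,\qquad\|\mathsf J'-\mathsf J\|\le d^7\tau. \tag{10}$$

### A.2 Boxes, cores and metastability

A *box* is the intersection of a fiber with a chamber of any epoch, or with an orthant if the walls are at rest on that fiber. A box is *middle* if it comes from a middle chamber, and *outer* otherwise.

The *core* of an outer box on the sides $b$ is $\{b_jx_j\ge2a\ \forall j\}$. The core of a middle box is $\{w\le x_i\le a-w,\ r_jx_j\ge2a\ \forall j\ne i\}$. We have $Y=0$ on every core. By (F2), a core carries a fraction $1-O(na+w/a)$ of the volume of its box. The cores within one chamber form a convex set, even while a wall slides.

*Proof of Lemma 2.* By (F1) and $V\ge-1$, the integral of $e^{-\theta(Y+V)}d\mu_\theta$ over the cells of $\mathcal N_\theta$ is $e^{-\Omega((1+\theta)S^2)}$. Over the cores of a chamber it is $\Omega(a2^{-n}e^{-\theta})$. With (F3), this proves the first claim.

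Both ends of a move entering or leaving $K$ lie within sup-distance $3\rho$ of the boundary of $K$ relative to $\Omega$. That boundary consists of the ends of the slab, where $|s-\bar s(\theta)|\ge w/10$, and of points within $w/5$ of the center of a full-height wall. Such a wall equals $B$ within $w/4$ of its center, and $\rho\ll w$. So both ends are exceptional. The energy of $\psi_K$ is thus at most $\pi^h_\theta(\mathcal N_\theta)/\pi^h_\theta(K)$. ∎

## B SPECTRAL ANALYSIS

We omit the subscript $\theta$. The notation $\lesssim$ hides absolute constants.

### B.1 Comparison with the continuous Dirichlet form

Regard grid functions as constant on cells, and let $\widehat\Omega$ be the union of the cells.

**Lemma 12** (Smoothing). *There is a linear map from grid functions $u$ to smooth functions $\tilde u$ on $\Omega$ such that*

$$\int_{\widehat\Omega}(u-\tilde u)^2d\pi+\sigma^2\int_\Omega|\nabla\tilde u|^2d\pi\lesssim\mathcal E(u)+e^{-\Omega(S^2)}\|u\|^2_{L^2(\pi^h)} .$$

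*Proof.* For $z\in\Omega$, let $Z$ have law $N(z,\sigma^2I)$ conditioned on $\widehat\Omega$. The conditioning event has probability at least $\frac14$, because $\sigma d/R=o(1)$ and $h$ is negligible. Put $\tilde u(z)=\mathbb E_zu(Z)$. Then

$$\nabla\tilde u(z)=\sigma^{-2}\,\mathbb E_z[(u(Z)-\tilde u(z))(Z-z)].$$

In every unit direction, $Z-z$ has second moment at most $4\sigma^2$. Hence $\sigma^2|\nabla\tilde u(z)|^2\le4\operatorname{Var}_zu(Z)$.

Let $z^*$ be the grid point whose cell contains $z$, or contains $(1-h)z$ if $z\notin\widehat\Omega$. Each grid point is assigned volume at most $3h^d$. Both integrands in the lemma are at most $4\,\mathbb E_z(u(Z)-u(z^*))^2$. Integrate this bound against $\pi$. By (9), near pairs contribute $O(\mathcal E(u))$.

For the other pairs, use $(u(Z)-u(z^*))^2\le2u(Z)^2+2u(z^*)^2$ and $\pi(z)\le\pi(Z)e^{d^3|Z-z|}$. The integral of $e^{d^3|y|}\gamma_\sigma(y)$ over $\|y\|_\infty\ge\rho/3$ is negligible, which gives the last term. ∎

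### B.2 Poincaré inequalities in boxes and chambers

A log-concave measure on a convex set of diameter at most $2R$ has Poincaré constant at most $4R^2/\pi^2\le d$ (Ferone et al., 2012). Thus, if $G$ is convex and $G_0\subseteq G$ carries at least half its mass,

$$\int_Gu^2d\mu\lesssim\int_{G_0}u^2d\mu+d\int_G|\nabla u|^2d\mu .$$

On a box $G$, each factor $e^{-\theta Y_j}$ is unimodal in $x_j$ and equals its maximum $1$ on the core. Write each factor as the average of the indicators of its superlevel sets. This expresses $e^{-\theta Y}\mathbf 1_G$ as an average of indicators of convex sets lying between the core and $G$. Averaging the last inequality gives

$$\int_Gu^2e^{-\theta Y}d\mu\lesssim\int_{G_0}u^2d\mu+d\int_G|\nabla u|^2e^{-\theta Y}d\mu \tag{11}$$

whenever $G_0$ lies in the core and carries at least half the $\mu$-mass of $G$. On a fiber, $\mu$ denotes the conditional measure.

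Now let $K$ be a chamber of the current epoch. Subtract from $u$ its $\mu$-mean $u_K$ over the union of the cores in $K$. Integrate (11) over the fibers, and apply the Poincaré inequality on that convex union. The factor $e^{-\theta V}$ is constant on $K$ in the final epoch, and lies in $[e^{-2},e^2]$ otherwise. Hence

$$\int_K(u-u_K)^2d\pi\lesssim d\int_K|\nabla u|^2d\pi. \tag{12}$$

*Proof of Lemma 3.* Put $e=\sum_Kc_K(\psi'_K-\psi_K)$. The oscillation bound gives $\|\psi'_K-\psi_K\|\le2d\tau$. Since the chambers are disjoint, $\|e\|\le2d\tau$. Also $\langle\psi_K,\psi_K'-\psi_K\rangle=-\frac12\|\psi'_K-\psi_K\|^2$. So the projection of $e$ onto $\operatorname{span}\{\psi_K\}$ has norm at most $2d^2\tau^2$.

Let $v=u\sqrt{\pi^h}$ be a unit vector in $\operatorname{ran}\Pi$, so that $\mathcal E(u)\le\delta$. By Lemma 12 and (12), the restriction of $v$ to the chambers is within

$$O(\sqrt{d\delta}/\sigma)=O(S^8d^{-4})$$

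of $\operatorname{span}\{\psi_K\}$. At $\theta=0$ this holds trivially, since $u$ is constant. As $e$ is supported on the chambers, $|\langle v,e\rangle|\lesssim S^8d^{-3}\tau+d^2\tau^2$. The first term dominates. ∎

### B.3 The two bands

*Proof of Lemma 4.* Here $\theta=1+O(S^{-9})$, so $e^{\theta H}\asymp e^H$ and $e^{-\theta V}\asymp1$.

*Step 1: the lower band.* Outside $\mathcal N$, the clock ranges over an interval of length $1/10$. So one of the two target walls has height at least $H$ at all those clock values. Let $p\in\{0,a\}$ be its center. Let $\zeta(x_i)$ increase linearly from $-1$ to $1$ on $|x_i-p|\le w/8$, and be constant on either side.

Let $\mathcal T$ be the $2^n$-dimensional span of the functions $\mathbf 1_{\mathcal B_r}$ and $\zeta\mathbf 1_{\mathcal B_r}$. Each block has mass $\Theta(2^{-n})$. On each block, $\zeta$ has mean $O(a)$ and second moment $1-O(w)$. The normalized generators are therefore well conditioned, and

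$$\|u\|_\infty\lesssim2^{n/2}\|u\|_{L^2(\pi^h)}\qquad(u\in\mathcal T). \tag{13}$$

Moves that start in $\mathcal N$ or are not near contribute negligibly to $\mathcal E(u)/\|u\|^2$. Every other move stays in its block. It changes $\zeta$ only if it starts in $|x_i-p|\le w/4$, and these starting points have conditional mass $O(we^{-H})$. By (9), the mean squared change of $\zeta$ is $O(\sigma^2/w^2)$. Hence $\mathcal E(u)\lesssim\lambda\|u\|^2$ on $\mathcal T$.

*Step 2: outer boxes.* Let $u$ be smooth with $\mu$-mean zero on each of the $2^n$ convex sets $O_b=\Omega\cap\{b_jx_j\ge2a\ \forall j\}$. Put $O=\bigcup_bO_b$ and $\mathcal I=\int_\Omega|\nabla u|^2e^{-\theta Y}d\mu$. Since $Y=0$ on $O$, we have $\int_Ou^2d\mu\le d\,\mathcal I$.

Partition each fiber with $|s|\le\frac34$ into boxes. By (11), all outer boxes together contribute $O(d\,\mathcal I)$ to $\int u^2e^{-\theta Y}d\mu$.

The two caps $\{\pm s>\frac34\}$ are treated in the same way. Each is convex, and its walls are at rest. By (F1), all but a negligible fraction of its $\mu$-mass has $|s|\le\frac78$. Thus $O_b$ carries at least half of the corresponding orthant of the cap, and the proof of (11) applies to that whole orthant.

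*Step 3: middle boxes.* Consider a middle box from any cycle, with target $j$. One of its two target walls has height at most $H$. Let $G_0$ be the part of its core where $|z|^2\le d-9a^2$. The excluded shell is an $O(a^2)$ fraction of the fiber, while $\{0<x_j<a\}$ is a $\Theta(a)$ fraction. By sign symmetry, $G_0$ carries at least half of the box.

The $x_j$-line through a point of $G_0$ stays in $\Omega$ for $|x_j|\le3a$. Follow it across the lower wall to a point $y$ in $[-3a,-2a]$ or $[2a,3a]$, as appropriate. This endpoint lies in $O$. Along the segment, $\int e^{\theta Y}\lesssim we^H$. Cauchy–Schwarz gives

$$u(x_j)^2\lesssim u(y)^2+we^H\int_{-3a}^{3a}|\partial_ju|^2e^{-\theta Y}.$$

Integrate over $x_j$, which ranges over a set of length at most $a$, and average over $y$. Then integrate over the other coordinates. The sets $G_0$ together contribute $O((d+awe^H)\mathcal I)$. By (11), so do the middle boxes.

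*Step 4: conclusion.* Since $awe^H\ge d$, Steps 2 and 3 give

$$\int u^2d\pi\lesssim awe^H\int|\nabla u|^2d\pi .$$

Apply this to $\tilde u$ from Lemma 12. On a space of grid functions of codimension at most $2^n$, we obtain $\mathcal E(u)\gtrsim(\lambda/a)\|u\|^2$. The min–max principle and Step 1 complete the proof. ∎

### B.4 The moving frame

*Proof of Lemma 5. Step 1: low vectors avoid $\mathcal N$.* By Lemma 4 and its proof, every $v\in\mathcal T\sqrt{\pi^h}$ satisfies $\|(I-\Pi)v\|\lesssim\sqrt a\|v\|$. So $\Pi$ maps this space bijectively onto $\operatorname{ran}\Pi$, with bounded inverse.

Put $m=\lceil1/\lambda\rceil$. The operator $D^m$ has a bounded inverse on $\operatorname{ran}\Pi$. On the orthogonal complement it has norm $e^{-\Omega(1/a)}$, which is negligible. Every unit vector of $\operatorname{ran}\Pi$ is therefore negligibly close to

$$D^m(u\sqrt{\pi^h})=(P^mu)\sqrt{\pi^h}$$

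for some $u\in\mathcal T$ of norm $O(1)$. The kernel $P$ contracts the sup-norm. By (13) and Lemma 2, $\|\mathbf 1_{\mathcal N}\Pi\|$ is negligible.

*Step 2: the basis.* Write $\mathbf 1_r$ for multiplication by the indicator of $\mathcal B_r$. Lemma 2 gives $[\mathcal L,\mathbf 1_r]=[\mathcal L,\mathbf 1_r]\mathbf 1_{\mathcal N}$. So $[\mathcal L,\mathbf 1_r]\Pi$ is negligible. The operator $Z=(I-\Pi)\mathbf 1_r\Pi$ solves

$$\mathcal LZ-Z\mathcal L=(I-\Pi)[\mathcal L,\mathbf 1_r]\Pi .$$

The bands are separated by at least $\delta$, so $\|Z\|$ is at most $1/\delta$ times the norm of the right side. Hence $[\Pi,\mathbf 1_r]$ is negligible.

Define $e_{r1}$ as the normalization of $(\Pi-e_{r0}e_{r0}^\top)\operatorname{sgn}(x_i)e_{r0}$. The vector $\operatorname{sgn}(x_i)e_{r0}$ is within $O(\sqrt a)$ of $\zeta e_{r0}$, hence of $\operatorname{ran}\Pi$. Its inner product with $e_{r0}$ is $O(a)$. So it is within $O(\sqrt a)$ of $e_{r1}$.

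Up to negligible errors, the $2^n$ vectors $e_{rj}$ lie in $\operatorname{ran}\Pi$, are supported in $\mathcal B_r\setminus\mathcal N$, and are orthonormal. They therefore form a basis. To the same accuracy, $\mathcal L$ preserves the plane of each block and annihilates $e_{r0}$, so $e_{r1}$ is an eigenvector. This proves part 1.

*Step 3: speed.* The projector $\Pi$ is the restriction to $\mathcal A$ of the spectral projector of $W$ for phases in $[-\sqrt\delta,\sqrt\delta]$. All other phases have magnitude at least $2\sqrt\delta$. The same holds for $W'$.

For normal matrices $W,W'$, spectral projectors $E,E'$ belonging to sets at distance $\ell$ satisfy $\|EE'\|\lesssim\|W-W'\|/\ell$ (Bhatia, 1997, Section VII.3). Thus (10) gives $\|\Pi'-\Pi\|\lesssim d^7\tau$. Together with $\|e'_{r0}-e_{r0}\|\le2d\tau$, this proves part 2.

*Step 4: chamber masses.* For a chamber $K\subset\mathcal B_r$, let $F_K(\theta,s)$ be the fiber average of $\mathbf 1_Ke^{-\theta(Y+V)}$. Let $Z_K(\theta)$ be its mean under $\mu_\theta$ conditioned on the slab. Then $Z_K\gtrsim a2^{-n}$, and

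$$\frac{dZ_K}{d\theta}=\mathbb E\,\partial_\theta F_K-(d-1)\operatorname{Cov}(F_K,g).$$

On this slab $Y+V\ge0$, so $|\partial_\theta F_K|\lesssim2^{-n}$.

The function $F_K$ depends on $s$ in two ways. First, the wall heights change at rate $O(B/w)$, on a fiber fraction $O(w2^{-n})$. Second, the density $q$ of $x$ is dilated by $\sqrt{1-s^2}$. As $q$ is radially decreasing, $\int|nq+x\cdot\nabla q|\le2n$, and this integral is shared equally among the orthants. Hence $|\partial_sF_K|\lesssim(B+n)2^{-n}$.

By strong log-concavity, the conditioned law of $s$ has Poincaré constant at most $1/(d-1)$. So $(d-1)|\operatorname{Cov}(F_K,g)|\lesssim S^22^{-n}$, and $|\frac{d}{d\theta}\ln Z_K|\lesssim S^2/a=S^6$.

Thus $c_K=\pi_\theta(K\mid\mathcal B_r)^{1/2}$ satisfies $|c'_K-c_K|\lesssim S^6\tau$. By (F3), $e_{r0}=\sum_Kc_K\psi_K$ up to negligible error. Hence, to that accuracy,

$$e'_{r0}-e_{r0}=\sum_K(c'_K-c_K)\psi'_K+\sum_Kc_K(\psi'_K-\psi_K).$$

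The first sum has three terms and norm $O(S^6\tau)$. Lemma 3 bounds the projection of the second. This proves part 3. ∎

## C PROOFS FOR THE TRANSPORT

*Proof of Lemma 6.* Put $e=\Psi'-\Psi$, and recall that $\omega-1=\omega^2$. With error at most $\eta$ in each relation,

$$\mathsf R_{\theta+\tau}\Psi\approx\Psi+\omega^2\Psi'=\omega\Psi+\omega^2e,\qquad\mathsf R_\theta(\omega\Psi+\omega^2e)\approx\omega^2\Psi+\omega^2e=\omega^2\Psi' .$$

So $\|\mathsf T_1\Psi-\omega^2\Psi'\|\le2\eta$. Each further level of (4) multiplies the phase by $\omega^2$ and at most triples the error. ∎

If $v$ has negligible energy, then $\|Wv-v\|$ is negligible. By (1),

$$\mathsf Jv=v\otimes|0\rangle\quad\text{up to negligible error.} \tag{14}$$

*Proof of Proposition 7.* Outside the initial epoch, put $\psi=\sum_bc_b\psi_b$ and $\Psi=\mathsf J\psi$. Then $\mathsf P\Psi=\Psi$. By Lemma 2, (14) applies to $\psi$. By (3) and Lemma 3, Lemma 6 applies with $\eta=O(S^8d^{-3}\tau)$. Sum over the $\ell/\tau$ steps and use $3^\kappa\le S$.

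In the initial epoch, take $\Psi=\sqrt{\pi^h_\theta}\otimes|0\rangle$, which $\mathsf P_\theta$ fixes exactly. On the initial slab, $f$ is even in each $x_j$. By Lemma 2 and (F3), $\sqrt{\pi^h_\theta}$ is negligibly close to $2^{-n/2}\sum_b\psi_b$. The same estimate follows. ∎

*Proof of Proposition 8.* We suppress negligible errors. Put $\mathsf E_{rj}=\mathsf Je_{rj}$. Fix a unit coefficient vector $(c_{rj})$, and let $\psi=\sum c_{rj}e_{rj}$ and $\Psi=\mathsf J\psi$. We first show that the annealer follows $\Psi$. The use of $\mathsf J$ accounts for the temporary entanglement of the modes $e_{r1}$ with the phase register.

*Step 1: reduction to the frame.* We have $\mathsf J^\dagger\Psi'=\mathbb E[W^{-k}W'^k]\psi'$. Conjugation by $R_{\mathcal A}$ inverts both walks, and $k$ is symmetric. So this operator commutes with $R_{\mathcal A}$, and $\mathsf J^\dagger\Psi'\in\mathcal A$.

By Lemma 4, $\psi'$ is a sum of at most $2^{n+1}$ orthogonal eigenvectors of $W'$ with phases $|\varphi|\le\sqrt\delta$. On each, the operator acts as $\mathbb E[e^{ik\varphi}W^{-k}]$. By (2), the result has negligible weight on the phases of $W$ of magnitude at least $2\sqrt\delta$. Thus $\mathsf J^\dagger\Psi'\in\operatorname{ran}\Pi$. Consequently $\|\mathsf P(\Psi'-\Psi)\|\le\|\Gamma\|$, where

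$$\Gamma_{rj,\tilde r\tilde\jmath}=\langle\mathsf E_{rj},\mathsf E'_{\tilde r\tilde\jmath}-\mathsf E_{\tilde r\tilde\jmath}\rangle .$$

*Step 2: $\Gamma$ is block diagonal.* For $v\in\mathcal A$ we have $R_{\mathcal A}Xv=2Dv-Xv$. Induction gives, for $m\ge1$,

$$(XR_{\mathcal A})^mv=X\,\mathcal U_{m-1}(D)v-\mathcal U_{m-2}(D)v,$$

where $\mathcal U_m$ are the Chebyshev polynomials of the second kind and $\mathcal U_{-1}=0$. Their values and derivatives on $[-1,1]$ are polynomially bounded in $m$.

By Lemma 5, for $k\ge0$ the vector $W^ke_{rj}$ is therefore a polynomially bounded combination of $e_{rj}$ and $Xe_{rj}$. On $\mathcal A$, the operator $X$ changes the position by one move of the chain. Since $e_{rj}$ is supported in $\mathcal B_r\setminus\mathcal N$, the position stays in $\mathcal B_r$. Negative $k$ follow by conjugation with $R_{\mathcal A}$, which preserves position. The blocks are the same at $\theta$ and $\theta'$, so the entries of $\Gamma$ with $r\ne\tilde r$ vanish.

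*Step 3: each block is small.* Both frames are real and orthonormal. By Lemma 5 and (10), $\|\mathsf E'_{rj}-\mathsf E_{rj}\|\lesssim d^7\tau$. Expanding $\langle\mathsf E'_{rj},\mathsf E'_{r\tilde\jmath}\rangle=\langle\mathsf E_{rj},\mathsf E_{r\tilde\jmath}\rangle$ shows that the symmetric part of each $2\times2$ block is $O(d^{14}\tau^2)=O(\tau)$.

It remains to bound one off-diagonal entry. By (14), (3), and part 3 of Lemma 5,

$$|\Gamma_{r1,r0}|\le\big\|\mathsf P\big((e'_{r0}-e_{r0})\otimes|0\rangle\big)\big\|\lesssim S^6\tau .$$

So $\|\Gamma\|\lesssim S^6\tau$. The same bound holds with $\theta$ and $\theta'$ exchanged. By Lemma 6, the annealer preserves the coefficients $c_{rj}$ across the epoch, with error $O(3^\kappa S^6w)=O(S^{-7})$.

*Step 4: the endpoints.* At either end of the epoch, let $\psi_{r,+},\psi_{r,-}$ be the chamber states of the adjacent load or slide epoch. They have negligible energy and are supported in $\mathcal B_r$. So they span the same plane as $e_{r0},e_{r1}$, and (14) applies to that plane. Let $p$ be the position of the full-height wall, which is $0$ at the start and $a$ at the end. Then

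$$e_{r0}=\cos\vartheta\,\psi_{r,+}+\sin\vartheta\,\psi_{r,-},\qquad e_{r1}=\sin\vartheta\,\psi_{r,+}-\cos\vartheta\,\psi_{r,-},$$

where $\sin^2\vartheta=\pi_\theta(x_i<p\mid\mathcal B_r)$. The sign of $e_{r1}$ is fixed by its closeness to $\operatorname{sgn}(x_i)e_{r0}$.

At the start, symmetry gives $\vartheta=\pi/4$. At the end, the walls and the cutoffs in $\langle\Lambda\rangle$ affect a fraction $O(nw)$ of the block. Elsewhere $V$ is even in $x_i$, equals $\Lambda(r)$ on $|x_i|\le a$, and vanishes for $|x_i|\ge3a$. Both $\theta-1$ and $s-s_0$ are $O(S^{-9})$. By (F2) and (8),

$$\sin^2\vartheta=\tfrac12+ap_0e^{-\Lambda(r)}+O(a^2)=\tfrac12+\alpha(r)/N_0+O(a^2).$$

Since $\sin^2(\pi/4+u)=\frac12+u+O(u^3)$, the frame has turned by $\alpha(r)/N_0+O(a^2)$ relative to the chamber states. The state keeps its coefficients in the frame, so it turns by the same angle. The error $O(a^2)=O(S^{-8})$ is uniform in $r$. ∎

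## D PROOFS OF THE MAIN THEOREM AND ITS CONSEQUENCES

*Proof of Theorem 9.* The cost bound follows from Section 3.2 and Assumption 1.

Up to negligible error, the initial state encodes $|+\rangle^{\otimes n}$. Where two non-switch epochs meet, their chambers differ only within $\mathcal N_\theta$, so their encodings agree up to negligible error. By Proposition 7, the non-switch epochs contribute total error $O(S^9d^{-3}\beta)=O(S^{-21})$. By Proposition 8, the $N_0$ cycles of a gate apply that gate, and all switch epochs contribute total error $O(NS^{-7})=O(S^{-2})$. This proves the formula for the final state, and part 1 follows.

For part 2, fix an accepted $b$. Since $V$ is constant on $K_b$, the law $\pi_\beta(\cdot\mid K_b)$ has bounded density with respect to $\mu_\beta$ conditioned on the orthant $b$. By (6), $\frac12-\bar s(\beta)\le1/d$. So by (F1)–(F3), the convex set

$$K_b\cap\{|s-\tfrac12|\le d^{-1/2},\ b_jx_j\ge w\ \forall j\}$$

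has probability $1-O(nw)$ in the state $\psi_b(\beta)$. On this set $Y=0$, $V=-1$, and $(d-1)g\le\frac12$. Hence $f\le f^\star+\frac12$ there. ∎

*Other detectors.* For a two-sided detector, use $\Psi=\psi\otimes|0\rangle$ throughout. By Lemmas 2 and 4, this state is accepted up to negligible error, and (3) still holds with a negligible last term. In Proposition 8, take $\mathsf E_{rj}=e_{rj}\otimes|0\rangle$. Steps 1 and 2 then follow directly from (3) and Lemma 5, and Steps 3 and 4 are unchanged.

For the measurement version, the hypotheses of Lemma 6 give $\|\mathsf P_{\theta+\tau}\Psi-\Psi'\|\le\eta$. So the branch in which every measurement accepts is within $O(S^{-2})$ of the same final unit vector. ∎

*Proof of Corollary 10.* Let $F:\{0,1\}^k\to\{0,1\}^k$ be two-to-one with a hidden nonzero XOR period. Finding the period classically requires $2^{\Omega(k)}$ queries (Simon, 1997).

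Run Simon's algorithm coherently with $O(k)$ Fourier samples, and XOR the solution of the linear system into an output register $o$. This takes $n,T=O(k^2)$ and succeeds with probability at least $0.9$. Each angle function uses at most one value of $F$. Let acc test whether $o\ne0$ and $F(o)=F(0)$. Theorem 9 gives the quantum bound.

By Lemma 1, a query to $f$ and $\nabla f$ anywhere in $\mathbb R^d$ can be answered with two queries to $F$. Every $1/2$-global minimizer reveals the period. The classical bound follows. ∎

*Proof of Corollary 11.* Express Shor's (1997) algorithm with Hadamard and Toffoli gates, with success probability at least $0.9$. Let acc test whether the output is a nontrivial divisor. The angle functions, acc, and the constants in (7) are computable in polynomial time. Hence so are $f$ and $\nabla f$, to polynomially many bits.

The initial state and the transition states have efficient finite-precision implementations (Anonymous, 2027, Lemma 15 and Proposition 9). Their errors add over polynomially many calls and can be made $O(S^{-2})$ in total. Theorem 9 and Lemma 1 give the factoring claim.

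For the last claim, take any bounded-error quantum circuit, amplified to error $0.1$, with its answer in the first qubit. Apply part 1 of Theorem 9 with $\mathrm{acc}\equiv1$. ∎
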